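# NONPARAMETRIC ESTIMATION OF JUMP SURFACES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

SUMMARY. A bounded regression function of $d$ variables jumps upward by at least one across an unknown surface. On each side it is $L$-Lipschitz but otherwise arbitrary. We show that this background causes no curse of dimensionality when the design is uniform on the cube, standard normal, or any known distribution with a comparable isoperimetric constant. The region bounded by the surface, if its probability is bounded away from one, can be estimated at the metric entropy rate of its class. For a hyperplane with bounded offset under the normal design, the minimax rate is $d/n$.

In the latter setting we also determine the cost of fast computation. There is an integer $k$ such that the rate $d/n$ is attained in polynomial time once $n$ exceeds $d^{\max(1,k/2)}$ by a polylogarithmic factor. For binary responses, statistical query algorithms and low-degree tests fail when $n\le d^{k/2-\varepsilon}$. As $L\to\infty$, $k\sim\pi^2L^2/(2c_*^2)\approx16.87L^2$, where $c_*$ is the Hörmander–Bernhardsson constant. The same classes of procedures need an exponent of order $L^2$ under i.i.d. normal errors. For curved surfaces which depend on a few linear combinations and satisfy a tangent ball condition, we give a polynomial-time dimension reduction whose exponent has the same leading term.

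*Key words and phrases.* Jump regression function; difference kernel estimator; dimension reduction; isoperimetry; Hermite rank; statistical query.

## 1. Introduction

A hospital or a lender often acts on an undisclosed rule which combines many measurements. The mean outcome changes gradually with each measurement, except on the surface where the rule switches. Recovering the rule from data amounts to estimating the jump surface of a regression function with many arguments.

For two arguments the problem is well studied. Qiu (1997) compared two one-sided kernel averages and rotated the kernels until their difference was largest. His *rotational difference kernel estimator* (RDKE) requires only a Lipschitz condition on the continuous part of the regression function. Qiu (2002) gave a faster planar version, and Bengs *et al.* (2019) obtained confidence sets. Minimax rates for boundaries in a fixed dimension are given by Korostelev and Tsybakov (1993). Gunsilius and Van Dijcke (2023) and Henneuse (2024) treat general jump sets, also in a fixed dimension.

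Qiu (1997, Section 1) left two questions open. Can such a method work in high dimensions, where the data are sparse, perhaps with the help of dimension reduction? Can the expensive search over directions be avoided while keeping the weak smoothness assumption? We answer the first question for known isoperimetric designs and the second for the normal design.

Let $(X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. The covariate has a known distribution $P$ on $R^d$, $d\ge2$, and

$$E(Z\mid X)=f(X),\qquad E(Z^2\mid X)\le B^2, \tag{1.1}$$

where $B\ge2$. The regression function is

$$f(x)=g(x)+C(x)I_D(x),\qquad C(x)\ge1, \tag{1.2}$$

where $f_0=g$ and $f_1=g+C$ are unknown $L$-Lipschitz functions of all $d$ variables. The jump surface is the boundary of $D$.

REMARK 1.1. The bound $C\ge1$ fixes the scale, so $L$ is the ratio of slope to jump. Since $|f|\le B$, we may clip $f_0$ to $[-B-1,B]$ and $f_1$ to $[-B,B+1]$. We therefore assume throughout that $|f_0|,|f_1|\le2B$ and $1\le C\le3B$.

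Our answers are as follows. With unlimited computation, the background changes the entropy bound for estimating $D$ only by a factor depending on $L$, $B$, $P(D)$ and the isoperimetric constant (Theorem 3.1). Under the normal design, a hyperplane is found from $O(d)$ observations (Theorem 2.1). The search over directions can be avoided at a sample size of about $d^{\max(1,k/2)}$ (Theorem 2.2). This exponent cannot be improved in two standard models of computation (Theorem 2.3), and it is asymptotic to $8.43\ldots L^2$ (Theorem 2.4).

Two kernel statistics are used under the normal design. Let $\gamma$ be the standard normal density, in any dimension. For a unit vector $v$ and a number $s$, put $u_i=v\cdot X_i-s$ and $\xi_i=X_i-(v\cdot X_i)v$. Let $Y_i=Z_iI(|Z_i|\le B_1)$, so that $|E(Y\mid X)-f(X)|\le B^2/B_1$. Define

$$M(v,s)=\frac1{nh}\sum_{i=1}^nY_i\,\frac{I(0<u_i\le h)-I(-h<u_i\le0)}{\gamma(v\cdot X_i)},$$

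$$G(v,s)=\frac1n\sum_{i=1}^nZ_i\,\frac{K(u_i/\delta)}{\gamma(v\cdot X_i)}\,(\xi_i,-1),$$

where $K(y)=I(|y|\le1)-I(1<|y|\le2)$. The statistic $M$ is an RDKE criterion whose window is narrow in one direction only. The vector $G$ tells us how to tilt and shift a hyperplane which is nearly correct.

The setting differs from earlier ones in three ways. First, windows that are small in every direction are typically empty unless $n$ is exponential in $d$. The change-plane results of Mukherjee *et al.* (2022) allow $d$ to grow, but the regression function there is constant on each side. Second, we never estimate $g$. Doing so would cost a power of $d$ whose exponent grows with the required accuracy (Bizeul and Klartag, 2025). Third, $f$ is not a multi-index function. Sharp exponents are known when the response depends on a few directions only (Damian *et al.*, 2024, 2025), and Diakonikolas *et al.* (2025) predict nearly as well as the best such function in a given class. Here the directions that are best for prediction may be unrelated to the jump.

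Several tools are borrowed. Estimation by tests between convex sets goes back to Le Cam and to Birgé (1983). Shrinking bands are used to learn half-spaces by Awasthi *et al.* (2017). Conditioning on cells of a growing subspace follows Diakonikolas *et al.* (2025), and Lemma 2 is a split-sample version of the Hermite statistic of Damian *et al.* (2025). The passage from matching moments to computational lower bounds follows Feldman *et al.* (2017), Diakonikolas *et al.* (2017) and Damian *et al.* (2024). The last of these also constructs hard examples by moving level sets. Levin and Lubinsky (2015) relate extremal problems for polynomials and for band-limited functions.

The results have limits. The computational lower bounds concern statistical queries and low-degree tests, and do not cover all polynomial-time algorithms. For i.i.d. normal errors we determine only the order of the exponent. For curved surfaces our polynomial-time estimator reaches any fixed accuracy, but we do not prove an optimal rate for it. The constants are not optimized, and those in the dimension reduction are very large.

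## 2. Optimal Rate and Sample Exponent in an Ideal Case

In this section $P$ is standard normal and

$$D=\{x:w\cdot x>t\},\qquad |w|=1,\quad|t|\le T.$$

The numbers $L,B,T$ are known and $\alpha\in(0,1)$ is fixed. We use the following notation throughout the paper.

(I) $A$ denotes constants which may depend on the fixed parameters, but not on $n$, $d$ or $f$.

(II) $\Pi_V$ is the orthogonal projection on a subspace $V$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

(III) $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$, and $F^{\le k}$ is the projection of $F$ in this space on the polynomials of degree at most $k$.

Running times count operations on real numbers. A singular value decomposition of order $d$ counts as $O(d^3)$.

THEOREM 2.1. *(i) There is an estimator such that, for $n\ge Ad$ and every model satisfying (1.1)–(1.2),*

$$\Pr\{|(\hat w,\hat t)-(w,t)|\le Ad/n\}\ge1-\alpha. \tag{2.1}$$

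*(ii) If $n\ge d$, then for every estimator there is a model in which $|\hat w-w|>d/(100n)$ with probability at least $3/4$.*

PROOF. *Step 1: a starting value.* Given $\sigma_0>0$, we choose $h$, $B_1$ and $\varepsilon$, depending only on $\sigma_0,L,B,T$, with the following property. Let $V$ be a subspace of dimension $q$ with $|\Pi_{V^\perp}w|\le\varepsilon$. Compute $M$ from at least $Aq$ observations and maximize it over an $\varepsilon$-net of $\{v\in V:|v|=1\}\times[-T,T]$ with at most $A^q$ points. Then the maximizer is within $\sigma_0$ of $(w,t)$ with probability at least $1-\alpha/3$.

Let $x=(s-hU)v+\xi$, where $U$ is uniform on $[0,1]$ and $\xi$ is an independent standard normal vector in $v^\perp$. Put $p(v,s)=\Pr(x\notin D,\ x+hv\in D)$. The mean of $M$ is within $2B^2/B_1$ of $E[f(x+hv)-f(x)]$, and

$$\big|f(x+hv)-f(x)-C(x+hv)[I_D(x+hv)-I_D(x)]\big|\le Lh.$$

Take $h\le1$ and $Lh+2B^2/B_1\le1/16$. The summands of $M$ are bounded, so Hoeffding's inequality gives $|M-EM|\le1/16$ on the whole net with the required probability. On this event,

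$$M\le3Bp+1/8,\qquad\text{and}\qquad M\ge p-1/8\ \text{ if }v\cdot w>0.$$

Write $c=v\cdot w$ and $b=(1-c^2)^{1/2}$. With $\zeta$ standard normal,

$$p=\Pr\{-ch(1-U)<cs-t+b\zeta\le chU\}.$$

Some net point is within $3\varepsilon$ of $(w,t)$. There $p\ge3/4$, provided $\varepsilon$ is small relative to $h$. Hence $p\ge1/(6B)$ at the maximizer, which forces $c>0$. Since $p\le h/b$, we get $b\le6Bh$. Markov's inequality for $|\zeta|$ gives $|cs-t|\le h+6Bb$. The error is thus at most $h$ times a constant depending on $B$ and $T$, and we take $h$ small enough.

*Step 2: one update.* Suppose that $|v|=1$, $|s|\le T$ and $|(v,s)-(w,t)|\le\sigma\le\sigma_0$, where $\sigma_0$ is small. Compute $G$ from $m$ new observations with $\delta=6\sigma$, and put $\tau=1/(18B^2)$. Replace $(v,s)$ by $(v,s)+\tau G$. Then normalize the first component and clip the second to $[-T,T]$. The first component had length at least one, so neither operation increases the error.

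Let $\beta=(w,t)/c-(v,s)$, which lies in $v^\perp\times R$. Since $1/c-1\le\sigma^2$, the vector $\beta$ is within $(1+T)\sigma^2$ of $(w,t)-(v,s)$. In particular $|\beta|\le\delta/3$. Put $\tilde\xi=(\xi,-1)$ and $\phi=\beta\cdot\tilde\xi$. The point $(s+u)v+\xi$ belongs to $D$ exactly when $u>-\phi$. Also

$$EG=E\Big[\tilde\xi\int f((s+u)v+\xi)K(u/\delta)\,du\Big].$$

Replacing $f_0$ and $f_1$ by their values at $u=0$ changes the integral by at most $4L\delta^2$. The kernel integrates to zero, and $\tilde\xi$ has identity second moment matrix on $v^\perp\times R$. Therefore

$$|EG-H|\le4L\delta^2,\qquad H=E[C(sv+\xi)\,\delta K_1(\phi/\delta)\,\tilde\xi],$$

where $K_1(y)=\int_0^yK$. We have $0\le K_1(y)/y\le1$, and $K_1(y)=y$ for $|y|\le1$. Moreover $E\phi^2=|\beta|^2$ and $E\phi^4\le3|\beta|^4$. It follows that

$$|H|\le3B|\beta|,\qquad H\cdot\beta\ge E\phi^2-E\phi^4/\delta^2\ge|\beta|^2/2.$$

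Thus $|\beta-\tau H|\le(1-\tau/4)|\beta|$, and the new error is at most

$$(1-\tau/4)\sigma+A\sigma^2+\tau|G-EG|.$$

Fix $\sigma_0\le1/12$ with $A\sigma_0\le\tau/16$. We have $E|G-EG|^2\le4B^2d\delta/(m\gamma(T+1))$. By Chebyshev's inequality, the new error is at most $(1-\tau/8)\sigma$, except with probability $Ad/(m\sigma)$.

*Step 3: iteration.* Let $\sigma_j=(1-\tau/8)^j\sigma_0$, and let $J$ be the last index with $\sigma_J\ge A_1d/n$. For $j=0,\dots,J$, run Step 2 with $\sigma=\sigma_j$ and $m_j=\lfloor c_1n(\sigma_J/\sigma_j)^{1/2}\rfloor$ new observations. The constant $c_1$ is chosen so that $\sum m_j\le n/3$. For large $A_1$, every $m_j$ is positive and the total failure probability is at most

$$\frac{Ad}{n\sigma_J}\sum_{j\le J}(\sigma_J/\sigma_j)^{1/2}\le\frac A{A_1}\le\frac\alpha3.$$

The final error is at most $\sigma_{J+1}<A_1d/n$. Starting from Step 1 with $V=R^d$ proves (i).

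For (ii) we use the counting argument of Long (1995). Let $Z=I(w\cdot X>0)$ and $\sigma=d/(100n)$. The unit sphere contains at least $(2\sigma)^{-(d-1)}$ points at mutual distances greater than $2\sigma$. Given the design, they almost surely produce at most $2(en/(d-1))^{d-1}$ response vectors. The average success probability over these points is at most $2(4e/100)^{d-1}<1/4$. This completes the proof.

Steps 2 and 3 take $O(nd)$ operations, so only the search in Step 1 is expensive. The price of avoiding it is determined by a one-dimensional problem.

Call $F:R\to[-B,B]$ a *profile* if it is $L$-Lipschitz on each side of some $t\in[-T,T]$ and jumps upward by at least one at $t$. Its *Hermite rank* is the least $j$ for which $F^{\le j}$ is not constant. Define

$$k=k(L,B,T)=\text{the largest Hermite rank of a profile}.$$

This number is finite by Lemma 1 in the Appendix. Put

$$n_k(d)=d^{\max(1,k/2)}(\log d)^{2k+4}.$$

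THEOREM 2.2. *If $n\ge An_k(d)$, then an estimator computable in $O(nd^{k+1})$ operations satisfies (2.1) in every model of this section.*

PROOF. Apply Theorem 3.2(i) below, with $r=1$ and $\rho=0$, to a third of the sample. Its proof does not use the results of this section. With probability at least $1-\alpha/3$, it gives a subspace $V$ of bounded dimension with $|\Pi_{V^\perp}w|\le\varepsilon$. The net in Step 1 now has a bounded number of points. Steps 1–3, applied to the remaining observations, finish the proof.

We next show that the exponent cannot be lowered for two classes of procedures. A *statistical query algorithm* with sample size $n$ successively chooses functions $\varphi(x,z)\in[0,1]$. For each it receives some number within $\max\{1/n,(p(1-p)/n)^{1/2}\}$ of $p=E\varphi(X,Z)$. A statistic has *degree at most $J$* if it is a sum of square-integrable functions of at most $J$ observations each. Polynomials of degree $J$ are examples.

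Consider models $Q_w$, $|w|=1$, with a common marginal law of $Z$. Let $Q_0$ be the model without a jump in which $X$ and $Z$ are independent and have the same marginals. We say that the family *hides its direction to order $m$* if the following hold for every $\varepsilon>0$, as $d\to\infty$ with $n\le d^{m/2-\varepsilon}$.

(a) If a statistical query algorithm makes at most $\exp(d^{\varepsilon/m}/8)$ queries and returns a unit vector $\hat w$, then $\Pr(|\hat w\cdot w|\ge1/2)\to0$ for some $w$ and some admissible answers.

(b) Uniformly over statistics $S$ of degree at most $d^{\varepsilon/m}$, we have $|E_1S-E_0S|\le o(1)(\mathrm{Var}_0S)^{1/2}$. Here $E_1$ refers to a sample from $Q_w$ with $w$ uniform on the sphere, and $E_0$ to a sample from $Q_0$.

THEOREM 2.3. *(i) If $k\ge2$, there is a profile $F$ such that the models with $Z\in\{-B,B\}$ and $E(Z\mid X)=F(w\cdot X)$ hide their direction to order $k$.*

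*(ii) There is an absolute constant $a_0>0$ with the following property. For every sufficiently large $L$ there is a profile $F$ such that the models $Z\mid X\sim N(F(w\cdot X),1)$ hide their direction to an order $m\ge a_0L^2$.*

*All these models satisfy (1.1)–(1.2).*

PROOF. In (i), take a profile of rank $m=k$, and let $\bar F$ be its normal mean. Then $|\bar F|<B$, and

$$\ell_w=\frac{dQ_w}{dQ_0}=\frac{B^2+zF(w\cdot x)}{B^2+z\bar F}.$$

In (ii), take $F$ from Lemma 3, with the largest $m$ for which the Lipschitz bound there is at most $L$. Then $\ell_w=\gamma(z-F(w\cdot x))/E\gamma(z-F(\zeta))\le e^{|z|+1}$.

In both cases $\chi=E_0(\ell_w-1)^2$ is finite and free of $d$. For each $z$, the function $\ell_w-1$ of $w\cdot x$ is orthogonal to all polynomials of degree below $m$. Its Hermite expansion gives

$$|E_0(\ell_w-1)(\ell_{w'}-1)|\le\chi|w\cdot w'|^m. \tag{2.2}$$

Independent uniform unit vectors satisfy $\Pr(|w\cdot w'|>y)\le2e^{-dy^2/2}$. Hence there are $N=\lfloor\exp(d^{\varepsilon/m}/4)\rfloor$ unit vectors with $|w_i\cdot w_j|\le d^{-1/2+\varepsilon/(2m)}$ for $i\ne j$. For these pairs and large $d$, the right side of (2.2) is at most $1/(4n)$.

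Answer each query by $p_0=E_0\varphi$ whenever this is admissible. If it is inadmissible under $Q_{w_i}$, then $\Delta=|p-p_0|$ is positive and

$$\mathrm{Var}_0\varphi\le p_0(1-p_0)\le p(1-p)+\Delta\le2n\Delta^2.$$

Suppose this happens for $J$ indices. Sum the corresponding functions $\ell_{w_i}-1$ with suitable signs and apply the Cauchy–Schwarz inequality against $\varphi-p_0$. This gives $J^2/(2n)\le\chi J+J^2/(4n)$, so $J\le4\chi n$.

Thus $q$ queries receive the answers $p_0$ for all but $4\chi nq$ indices. The same Cauchy–Schwarz argument shows that a fixed $\hat w$ has $|\hat w\cdot w_i|\ge1/2$ for at most $8$ indices. The average success probability is at most $(4\chi nq+8)/N\to0$, which proves (a).

For (b), project the likelihood ratio of the sample on the statistics of degree at most $J=\lfloor d^{\varepsilon/m}\rfloor$. Expanding $\prod_i\ell_w(X_i,Z_i)$ in products of the centered factors shows that the variance of this projection is

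$$\sum_{j=1}^J\binom nj E_{w,w'}[E_0(\ell_w-1)(\ell_{w'}-1)]^j\le\sum_{j\ge1}\big[\chi n(mJ/d)^{m/2}\big]^j\to0.$$

We used $E|w\cdot w'|^l\le(l/d)^{l/2}$ for $l\ge2$. The Cauchy–Schwarz inequality completes the proof.

Let $c_*$ be the least constant such that $|\Psi(0)|\le c_*\int|\Psi|$ for all integrable entire functions $\Psi$ of exponential type at most $\pi$. Hörmander and Bernhardsson (1993) showed that $c_*=0.540928821\ldots$; see also Bondarenko *et al.* (2025). The next theorem is proved in the Appendix.

THEOREM 2.4. *For fixed $B\ge2$ and $T\ge0$,*

$$\lim_{L\to\infty}\frac{k(L,B,T)}{L^2}=\frac{\pi^2}{2c_*^2}=16.865\ldots$$

REMARK 2.1. Theorem 2.2 allows backgrounds which depend on all $d$ variables, while Theorem 2.3 uses backgrounds which vary only across the jump. As far as the exponent is concerned, the least favorable background is one-dimensional.

## 3. Estimation in a More General Case

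We now allow arbitrary surfaces and other designs. Assume the following isoperimetric inequality, with a constant $\kappa>0$.

(A) For every $1$-Lipschitz function $u$ and all $s<t$,
$$P(s<u<t)\ge\kappa(t-s)\min\{P(u\le s),P(u\ge t)\}.$$

The Gaussian isoperimetric inequality gives $\kappa=(2/\pi)^{1/2}$ for the standard normal design. Transforming each coordinate gives $\kappa=2$ for the uniform design on $[0,1]^d$. Every log-concave design with identity covariance has $\kappa\ge c(\log d)^{-1/2}$ for an absolute constant $c>0$ (Klartag, 2023).

Let $\mathcal D$ be any class of measurable sets with $P(D)\le1-p_0$, where $p_0>0$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-net in $\mathcal D$ for the distance $P(D\triangle D')$.

THEOREM 3.1. *Suppose that (A) holds and $n\varepsilon\ge1+\log N(\varepsilon)$. There is an estimator $\hat D$ such that, in every model (1.1)–(1.2) with $D\in\mathcal D$,*

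$$P(\hat D\triangle D)\le A_0\,p_0^{-1}B^2(1+L/\kappa)\,\varepsilon$$

*with probability at least $1-e^{-n\varepsilon}$. The constant $A_0$ is absolute.*

PROOF. Let $\mathcal G(D)$ be the set of functions of the form (1.2) with the given $D$ and with bounded $f_0,f_1$. It is convex. We first show that, for $f\in\mathcal G(D)$ and $f'\in\mathcal G(D')$,

$$p_0P(D\triangle D')\le32(1+4L/\kappa)\|f-f'\|^2_{L^2(P)}. \tag{3.1}$$

Put $S=D\setminus D'$, and let $u=f_1-f_0'$, which is $2L$-Lipschitz. Then $f-f'=u$ on $S$, and $f-f'\le u-1$ off $S$. Let $\Omega=\{|f-f'|>1/4\}$. Outside $\Omega$, we have $u\le1/4$ on $S$ and $u\ge3/4$ off $S$. Hence (A) gives

$$P(\Omega)\ge P(1/4<u<3/4)\ge\frac\kappa{4L}\big[\min\{P(S),1-P(S)\}-P(\Omega)\big].$$

The minimum is at least $p_0P(S)$, and $P(\Omega)\le16\|f-f'\|^2_{L^2(P)}$. Adding the same bound with $D$ and $D'$ exchanged proves (3.1).

We may assume $\varepsilon\le1/17$. Take a minimal $\varepsilon$-net. Call two of its members *far* if their sets $\mathcal G$ are more than $32B\sqrt\varepsilon$ apart in $L^2(P)$. For each far pair, the separation theorem gives a function $\psi$ of norm one and a threshold such that $\int\psi f'\,dP$ exceeds the threshold by more than $16B\sqrt\varepsilon$ on one set and falls below it by more than this amount on the other.

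Divide the sample into $J=\lceil16n\varepsilon\rceil$ blocks, each of size at least $1/(34\varepsilon)$. Test each far pair by comparing the threshold with the median of the block means of $Z\psi(X)$. Let $\hat D$ be any member of the net which loses no test, or an arbitrary member if there is none.

The variable $Z\psi(X)$ has mean $\int\psi f\,dP$ and variance at most $B^2$. A block mean errs by more than $12B\sqrt\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le e^{-2n\varepsilon}$.

Some $D'$ in the net has $P(D\triangle D')\le\varepsilon$. Since $C\le3B$,

$$f\text{ is within }3B\sqrt\varepsilon\text{ of }\mathcal G(D'). \tag{3.2}$$

So $D'$ wins all its tests with probability at least $1-N(\varepsilon)e^{-2n\varepsilon}\ge1-e^{-n\varepsilon}$. In that case $\hat D$ is not far from $D'$, and (3.1) finishes the proof.

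REMARK 3.1. No regularity of the surface is needed. For a class of Vapnik–Chervonenkis dimension $q$, the entropy bound of Haussler (1995) gives the rate $q\log n/n$. As a second example, take the uniform design on the cube, and let the surface be a $\beta$-Hölder graph involving $r\ge2$ unknown coordinates. Then $\log N(\varepsilon)\le r\log d+A\varepsilon^{-(r-1)/\beta}$, and the rate is

$$(\log d)/n+n^{-\beta/(\beta+r-1)}.$$

The second term is the minimax rate for a two-valued image in $r$ dimensions (Korostelev and Tsybakov, 1993). Here it is attained although $g$ and $C$ depend on all $d$ variables.

We return to computation under the standard normal design. Fix $r\ge1$ and $\rho\ge0$. For a point $a$, a unit vector $\nu$ and $\theta\ge0$, define

$$U_\theta^\pm(a,\nu)=\{z:\pm\nu\cdot(z-a)>\rho|z-a|^2+\theta\}.$$

The sets $U_0^\pm$ are balls of radius $1/(2\rho)$ touching at $a$, or half-spaces if $\rho=0$. We assume the following.

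(B) $D=\{x:Wx\in D_0\}$, where $W$ has $j\le r$ orthonormal rows. For each unit vector $\nu\in R^j$ there is a point $a$, $|a|\le T$, such that one of $U_0^\pm(a,\nu)$ lies in $D_0$ and the other is disjoint from $D_0$.

The hyperplanes of Section 2 satisfy (B) with $r=1$ and $\rho=0$. For $\rho>0$, it holds for every nonempty compact $D_0\subset\{|z|\le T\}$ with inner and outer tangent balls of radius $1/(2\rho)$ at each boundary point. One takes $a$ to maximize $\nu\cdot z$ over $D_0$.

Let $\mathcal P_\theta$ consist of the triples $(F,a,\nu)$ with $F:R^j\to[-B,B]$, $j\le r$, $|a|\le T$ and $|\nu|=1$, such that

$$F=F_1\text{ a.e. on }U_\theta^+(a,\nu),\qquad F=F_0\text{ a.e. on }U_\theta^-(a,\nu)$$

for some $L$-Lipschitz functions $F_0,F_1$ bounded by $2B$, with $F_1-F_0\ge1$. Let $k_{r,\rho}$ be the least integer $l$ such that $\partial_\nu F^{\le l}\not\equiv0$ for every triple in $\mathcal P_0$. Then $k_{r,\rho}\ge k_{1,0}=k(L,B,T)$.

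THEOREM 3.2. *Let $P$ be standard normal, assume (1.1), (1.2) and (B), and put $k=k_{r,\rho}$.*

*(i) Fix $\varepsilon,\alpha\in(0,1)$. If $n\ge An_k(d)$, one can compute in $O(nd^{k+1})$ operations a subspace $V$ of dimension at most $A$ such that $\|W\Pi_{V^\perp}\|\le\varepsilon$ with probability at least $1-\alpha$.*

*(ii) For fixed $r,\rho,B,T$, we have $k_{r,\rho}/L^2\to\pi^2/(2c_*^2)$ as $L\to\infty$.*

The constants in (i) depend on $\varepsilon$, but the exponent does not. Part (ii) is proved together with Theorem 2.4.

PROOF OF (i). Take $\theta\le1$ and $\eta$ from Lemma 1, and $\mu$ from Lemma 2. Put $\theta'=\varepsilon\theta/(3+\rho)$. Start from $V=\{0\}$ and perform $J=\lceil r/(\varepsilon\mu)^2\rceil$ rounds, each with $\lfloor n/J\rfloor$ new observations.

In a round, cover the ball of radius $T$ in $V$ by grid cubes $S$ of diameter $\theta'$. When $V=\{0\}$ there is a single cube. For each $S$, apply Lemma 2 to the observations with $\Pi_VX\in S$, using the covariate $\Pi_{V^\perp}X$, which is still standard normal. Add all the resulting subspaces $E_S\subset V^\perp$ to $V$.

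The dimension of $V$ and the number of cubes stay bounded, and the probabilities of the cubes stay bounded away from zero. For $A$ large, with probability at least $1-\alpha$, every cube therefore receives enough observations and every application of Lemma 2 succeeds.

Suppose that a round begins with $s=\|W\Pi_{V^\perp}\|>\varepsilon$. Let $V'$ be the row space of $W\Pi_{V^\perp}$. Choose unit singular vectors $\nu$ and $v\in V'$ with $\Pi_{V^\perp}W^\top\nu=sv$, and take $a$ from (B). Changing the signs of $\nu$ and $v$ if necessary, we have $U_0^+(a,\nu)\subset D_0$.

Write $W^\top a=y_0+z_0$ with $y_0\in V$ and $z_0\in V'$. Both have length at most $T$. Let $S$ be a cube containing $y_0$, and define

$$F(z)=Ef(y+z+\xi),\qquad z\in V'.$$

Here $y$ is standard normal in $V$ conditioned on $S$, and $\xi$ is an independent standard normal vector in $(V+V')^\perp$. Note that $W\xi=0$. Define $F_0,F_1$ from $f_0,f_1$ in the same way.

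We claim that $(F,z_0,v)\in\mathcal P_\theta$. Let $z\in U_\theta^\pm(z_0,v)$ and $\Delta=z-z_0$, so that $\rho|\Delta|\le1$. We have $W(y+z+\xi)-a=W\Delta+b$ with $|b|\le\theta'$, and $|W\Delta|\le s|\Delta|$. Since $\varepsilon<s\le1$,

$$\pm\nu\cdot(W\Delta+b)>s\rho|\Delta|^2+\varepsilon\theta-\theta'=s\rho|\Delta|^2+(2+\rho)\theta'\ge\rho|W\Delta+b|^2.$$

Thus $W(y+z+\xi)\in U_0^\pm(a,\nu)$, which proves the claim.

Lemma 1 gives $\|\partial_vF^{\le k}\|_\gamma\ge\eta$. The Hermite expansion of $F$ is part of the expansion of the regression function for the cube $S$, so that function satisfies the same inequality. By Lemma 2, $|\Pi_{E_S}v|\ge\mu$. The round therefore decreases $\|W\Pi_{V^\perp}\|_F^2$ by at least

$$\|W\Pi_{E_S}\|_F^2\ge|\Pi_{E_S}W^\top\nu|^2=s^2|\Pi_{E_S}v|^2\ge\varepsilon^2\mu^2.$$

This quantity is initially at most $r$, and $s$ never increases. Hence $s\le\varepsilon$ after $J$ rounds, and the proof is complete.

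COROLLARY 3.1. *In Theorem 3.2, let $D_0$ range over a known class which is totally bounded in normal measure and whose members have measure at most $1-p_0$. For fixed $\varepsilon,\alpha$ and $n\ge An_k(d)$, an estimator computable in $O(nd^{k+1})$ operations satisfies $P(\hat D\triangle D)\le\varepsilon$ with probability at least $1-\alpha$.*

PROOF. Apply the theorem to half of the sample with accuracy $\varepsilon'$. The polar factor $W'$ of $W\Pi_V$ has orthonormal rows in $V$, and $\|W-W'\|\le2\varepsilon'$.

The indicators $I_{D_0}$ can be approximated in $L^1(\gamma)$ by finitely many Lipschitz functions. Hence $\{x:Wx\in D_0\}$ depends continuously on $W$ in measure, uniformly in $D_0$ and $d$. The sets of this form with rows in $V$ thus have an $\varepsilon/2$-net of bounded size. For small $\varepsilon'$, one member $D'$ of the net is within $\varepsilon$ of $D$.

Conditional expectation is a contraction, so $E(Z\mid\Pi_VX)$ satisfies (3.2) on $V$. The proof of Theorem 3.1 used nothing else about the regression function, and we apply it to the other half of the sample. Its tests involve finitely many fixed functions on a space of bounded dimension. Each can be replaced by a step function of norm one within distance $\sqrt\varepsilon$, since the margin $16B\sqrt\varepsilon$ leaves $B\sqrt\varepsilon$ to spare. Rescaling $\varepsilon$ gives the result.

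## 4. Some Numerical Values

The computational difficulty appears at quite small slopes. For a profile $F$ and a standard normal $\zeta$, integration by parts gives

$$E[\zeta F(\zeta)]=[F(t+)-F(t-)]\gamma(t)+EF'(\zeta)\ge\gamma(T)-L.$$

So $k=1$ when $L<\gamma(T)$. In the other direction, let $R\approx3.01$ solve $0.4\Pr(|\zeta|<R)=\gamma(0)$, and put

$$F(x)=\mathrm{sgn}(x)\,[1/2-0.4\min(|x|,R)].$$

This function is odd, is bounded by one, and has $E[\zeta F(\zeta)]=0$. Hence $k\ge3$ whenever $L\ge0.4$.

For hyperplanes through the origin, a nearly linear number of observations thus suffices in polynomial time when $L<0.3989$. When $L\ge0.4$, the procedures of Theorem 2.3 fail at $n=d^{3/2-\varepsilon}$, although the full search over directions still succeeds with $O(d)$ observations.

## Appendix

LEMMA 1. *The number $k=k_{r,\rho}$ is finite. There are $\theta,\eta>0$ such that $\|\partial_\nu F^{\le k}\|_\gamma\ge\eta$ for all $(F,a,\nu)\in\mathcal P_\theta$.*

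PROOF. Take a sequence of triples in $\mathcal P_{\theta_i}$ with $\theta_i\to0$. Along a subsequence the dimension is constant, $a$ and $\nu$ converge, $F_0$ and $F_1$ converge locally uniformly, and $F$ converges weak-star in $L^\infty$. The limit belongs to $\mathcal P_0$, and every Hermite coefficient converges.

If $k$ were infinite, we would obtain a limit with $\partial_\nu F^{\le l}\equiv0$ for all $l$. This $F$ would not depend on the coordinate along $\nu$. But near $a$ its values on $U_0^+$ exceed those on the mirror image $U_0^-$ by at least $1/2$, which is a contradiction. If the second assertion failed, we would obtain a limit with $\partial_\nu F^{\le k}\equiv0$, contrary to the definition of $k$.

LEMMA 2. *Let $X$ be standard normal in $R^p$, $p\le d$, and assume (1.1). Given $k$ and $\eta$, there is $\mu=\mu(k,\eta,B)>0$ with the following property. From $n\ge An_k(d)$ observations one can compute, in $O(nd^{k+1})$ operations, a subspace $E$ of dimension at most $1/\mu$. With probability at least $1-\alpha$, it satisfies $|\Pi_Ev|\ge\mu$ for every unit vector $v$ with $\|\partial_vf^{\le k}\|_\gamma\ge\eta$.*

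PROOF. Let $h_\beta$ be the orthonormal Hermite polynomials, indexed by multi-indices. Let $H(x)$ be the matrix with entries

$$H_{i\beta}(x)=(\beta_i+1)^{1/2}h_{\beta+e_i}(x),\qquad i\le p,\quad|\beta|\le k-1.$$

It has $N\le(d+1)^{k-1}$ columns. For $\varphi\in L^2(\gamma)$, the $i$th row of $E[\varphi H]$ lists the Hermite coefficients of $\partial_i\varphi^{\le k}$. Thus $\|E[\varphi H]\|_F^2\le k\|\varphi\|_\gamma^2$. By duality, for every $p\times N$ matrix $S$,

$$E[\mathrm{tr}(S^\top H(X))]^2\le k\|S\|_F^2. \tag{A.1}$$

Choose $B_1$ with $\sqrt kB^2/B_1\le\eta/2$, and put $\Theta=E[YH(X)]$. Then $\|\Theta\|_F^2\le kB^2$, and $|\Theta^\top v|\ge\eta/2$ for the vectors $v$ in the statement. Let $\hat\Theta_1,\hat\Theta_2$ be the sample means of $YH(X)$ over two disjoint groups of $m=\lfloor n/2\rfloor\ge d$ observations.

We use the following inequality of Tropp (2016). For independent centered $d_1\times d_2$ random matrices $S_i$, with $l=\log(d_1+d_2)$ and an absolute constant $A$,

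$$E\Big\|\sum S_i\Big\|^2\le Al\max\Big\{\Big\|\sum ES_iS_i^\top\Big\|,\Big\|\sum ES_i^\top S_i\Big\|\Big\}+Al^2E\max_i\|S_i\|^2.$$

Let $R$ be a fixed matrix with $N$ rows and at most $N+d$ columns. From (A.1),

$$\|E(HR)(HR)^\top\|\le k\|R\|_F^2,\quad\|E(HR)^\top(HR)\|\le kd\|R\|^2,\quad E\|HR\|_F^2\le kd\|R\|_F^2.$$

By Gaussian hypercontractivity, the $L^q$ norm of $\|HR\|_F$ is at most $(q-1)^{k/2}$ times its $L^2$ norm. Taking $q=2+2\log m$ gives

$$E\max_{i\le m}\|H(X_i)R\|_F^2\le A(\log m)^kd\|R\|_F^2.$$

Tropp's inequality with $S_i=(Y_iH(X_i)-\Theta)R/m$ now yields

$$E\|(\hat\Theta_j-\Theta)R\|^2\le A(\log m)^{k+2}(\|R\|_F^2+d\|R\|^2)/m. \tag{A.2}$$

Put $\Gamma=\Theta\Theta^\top$ and $\hat\Gamma=\hat\Theta_1\hat\Theta_2^\top$, so that

$$\hat\Gamma-\Gamma=(\hat\Theta_1-\Theta)\hat\Theta_2^\top+\Theta(\hat\Theta_2-\Theta)^\top.$$

Use (A.2) with $R=I_N$ to bound $E\|\hat\Theta_2\|^2$. Then use it with $R=\Theta^\top$, and conditionally with $R=\hat\Theta_2^\top$. In these two cases $\|R\|_F^2\le d\|R\|^2$. We obtain

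$$E\|\hat\Gamma-\Gamma\|^2\le A(\log m)^{2k+4}(d/m+d^k/m^2).$$

Let $\lambda=\eta^2/16$. At the stated sample size, $\|\hat\Gamma-\Gamma\|\le\lambda$ with probability at least $1-\alpha$.

Let $E$ be spanned by the leading $\min(p,\lceil kB^2/\lambda\rceil)$ right singular vectors of $\hat\Gamma$. Since $\mathrm{tr}\,\Gamma\le kB^2$, the other singular values are at most $2\lambda$. Since $v^\top\Gamma v\ge4\lambda$,

$$3\lambda\le|\hat\Gamma v|\le(kB^2+\lambda)|\Pi_Ev|+2\lambda.$$

The lemma follows with $\mu=\lambda/(kB^2+\lambda)$.

In the rest of the Appendix, norms and inner products refer to Lebesgue measure. Let $\psi_j$ be the orthonormal Hermite functions on $R$. The span of $\psi_0,\dots,\psi_m$ is $\mathcal E_m=\{q\gamma:\deg q\le m\}$. We use the classical facts that $|\psi_j|\le1$, that the unitary Fourier transform of $\psi_j$ is $(-i)^j\psi_j$, and that

$$\psi_j'=\sqrt{\tfrac j2}\,\psi_{j-1}-\sqrt{\tfrac{j+1}2}\,\psi_{j+1},\qquad x\psi_j=\sqrt{\tfrac j2}\,\psi_{j-1}+\sqrt{\tfrac{j+1}2}\,\psi_{j+1}. \tag{A.3}$$

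For $s>0$, Mehler's formula states that $\sum_je^{-2sj}\psi_j(x)^2=A_s\exp(-x^2\tanh s)$. Hence

$$\sum_{j\le m}\psi_j(x)^2\le A_s\exp(2ms-x^2\tanh s). \tag{A.4}$$

LEMMA 3. *For all large $m$ there is a function $F:R\to[0,1]$ which jumps from $0$ to $1$ at the origin and is $A\sqrt m$-Lipschitz on each side, with $A$ absolute. It satisfies $\int\varphi(F)q\gamma=0$ for every $C^1$ function $\varphi$ and every polynomial $q$ of degree at most $m$ with $\int q\gamma=0$.*

PROOF. All constants $A$ in this proof are absolute. Let $h=c/\sqrt m$, where $c>0$ is small. For $\psi\in\mathcal E_m$, (A.3) and the inequality $\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2$ give

$$\|\psi'\|_2\le A\sqrt m\|\psi\|_2,\qquad\|\psi\|_\infty\le Am^{1/4}\|\psi\|_2.$$

If $|z_i-ih|\le h$ for all integers $i$, the step function equal to $\psi(z_i)$ on $[ih,(i+1)h)$ is within $Ah\|\psi'\|_2\le Ac\|\psi\|_2$ of $\psi$ in $L^2$. The same sampling bound applies to $\psi'\in\mathcal E_{m+1}$.

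For $y\in[0,1]$ and $b\in\mathcal E_m$ with $\|b\|_\infty\le1/10$, set

$$x_0=0,\qquad x_i=ih+(-1)^ih[y/10+b(ih)]\quad(i\ne0),$$

and let $S=\bigcup_{i\text{ even}}(x_i,x_{i+1})$. Define $\Lambda(b,y)\in\mathcal E_m$ by

$$\langle\Lambda(b,y),\psi\rangle=\int_S\psi-\Big(\frac12-\frac y{10}\Big)\int\psi,\qquad\psi\in\mathcal E_m.$$

Its derivatives, in the direction $b_1$ and with respect to $y$, satisfy

$$\langle\partial_b\Lambda[b_1],\psi\rangle=-h\sum_{i\ne0}b_1(ih)\psi(x_i),\qquad10\langle\partial_y\Lambda,\psi\rangle=\int\psi-h\sum_{i\ne0}\psi(x_i).$$

The sampling bounds, the bound on $\|\psi\|_\infty$ and the mean value theorem give

$$\|\partial_b\Lambda+\mathrm{Id}\|\le Ac,\qquad\|\partial_y\Lambda(b,y)-\partial_y\Lambda(0,y)\|_2\le Ac\|b\|_2.$$

When $b=0$, moving $x_0$ to $hy/10$ makes $S$ a $2h$-periodic set of density $1/2-y/10$. Fourier series and Poisson summation then bound both $|\langle\Lambda(0,y),\psi\rangle|$ and $|\langle\partial_y\Lambda(0,y),\psi\rangle|$ by

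$$h\|\psi\|_\infty+A\sum_{l\ne0}|\hat\psi(\pi l/h)|.$$

By (A.4) with $s=1$, the sum is at most $Ae^{-m}\|\psi\|_2$. For large $m$, both $\Lambda(0,y)$ and $\partial_y\Lambda(0,y)$ therefore have norm at most $\lambda=Ahm^{1/4}$.

On the ball $\|b\|_2\le2\lambda$ we have $\|b\|_\infty\le Ac$. For small $c$, the map $b\mapsto b+\Lambda(b,y)$ sends this ball into itself and is a contraction with constant $1/2$. It is also $2\lambda$-Lipschitz in $y$. Its fixed point $b_y$ satisfies $\Lambda(b_y,y)=0$ and

$$\|b_y-b_{y'}\|_\infty\le Am^{1/4}\lambda|y-y'|\le|y-y'|/20.$$

Let $S_y$ be the corresponding set. As $y$ increases, the endpoint $x_0$ stays fixed and every other endpoint moves inward at speed at least $h/20$. So $F=\int_0^1I_{S_y}dy$ has the required jump and is $20/h$-Lipschitz on each side. Finally,

$$\varphi(F)=\varphi(0)+\int_0^1\varphi'(y)I_{S_y}\,dy,$$

and $\int_{S_y}q\gamma=0$ because $\Lambda(b_y,y)=0$. This proves the lemma.

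A PROOF OF THEOREMS 2.4 AND 3.2(ii). It suffices to bound $k_{1,0}$ from below and $k_{r,\rho}$ from above. Fix $\varepsilon\in(0,1)$. Let $\mathcal B_\omega$ be the space of real, continuous, integrable functions with Fourier transform supported in $[-\omega,\omega]$. By scaling, evaluation at $0$ has norm $c_*\omega/\pi$ on $\mathcal B_\omega\subset L^1$.

*Lower bound.* Let $\omega=(1-\varepsilon)\pi L/c_*$. By the Hahn–Banach theorem, there is a function $b$ with $|b|\le(1-\varepsilon)L$ such that the measure $\mu=\delta_0-b(x)dx$ annihilates $\mathcal B_\omega$.

Let $\chi$ be the normalized square of the Fourier transform of $\cos(\pi y/\omega)I(|y|\le\omega/2)$. It is an even probability density in $\mathcal B_\omega$ with variance $\pi^2/\omega^2$. Put

$$J(x)=I(x>0)-\int_{-\infty}^x\chi,\qquad F_*=J*\mu.$$

Then $|J|\le1/2$ and $\|J\|_1=\int|x|\chi\le\pi/\omega$. It follows that $|F_*|\le1/2+c_*<1.1$.

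Since $\chi*\mu=0$, the distributional derivative of $F_*$ is $\mu$. Thus $F_*$ jumps by one at $0$ and is $(1-\varepsilon)L$-Lipschitz on each side. It also annihilates $\mathcal B_\omega$, because this space is preserved by convolution with integrable functions.

Let $m=\lfloor(1-\varepsilon)^3\omega^2/2\rfloor$, and choose $s$ with $\tanh s>(1-\varepsilon)s$. By (A.3) and (A.4), for some $c>0$,

$$|\psi_j(y)|+|\psi_j'(y)|\le Ae^{-cy^2},\qquad j\le m,\quad|y|\ge(1-\varepsilon)\omega.$$

Multiply $\hat\psi_j$ by an even piecewise linear cutoff which equals one on $|y|\le(1-\varepsilon)\omega$ and zero on $|y|\ge\omega$. The inequality $\|\psi\|_1\le A(\|\hat\psi\|_2+\|\hat\psi'\|_2)$ shows that $\psi_j$ is within $Ae^{-c'\omega^2}$ of $\mathcal B_\omega$ in $L^1$, for some $c'>0$. Hence $a_j=\int F_*\psi_j=O(e^{-c'\omega^2})$ uniformly in $j\le m$.

For large $L$, the function $F=F_*-\sum_{j\le m}a_j\psi_j$ is therefore a profile. It satisfies $\int Fq\gamma=0$ for all polynomials $q$ of degree at most $m$. So $k_{1,0}>m$, and

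$$\liminf_{L\to\infty}k_{1,0}/L^2\ge(1-\varepsilon)^5\pi^2/(2c_*^2).$$

*Upper bound.* Choose a Schwartz function $\Psi\in\mathcal B_1$ with $\Psi(0)=1$ and $\|\Psi\|_1\le(1+\varepsilon)\pi/c_*$. To obtain one, dilate a nearly extremal function slightly and multiply it by a widely dilated band-limited Schwartz function. Put

$$\omega=(1+\varepsilon)^2\pi L/c_*,\qquad m=\lceil(1+\varepsilon)\omega^2/2\rceil.$$

Let $(F,a,\nu)\in\mathcal P_0$ have dimension $j$. Write $z-a=(x,y)$, where $x$ is the coordinate along $\nu$. Let $\Phi$ be a fixed band-limited Schwartz probability density on $R^{j-1}$, and put $\Phi_\omega(y)=\omega^{3(j-1)/4}\Phi(\omega^{3/4}y)$. This factor is omitted if $j=1$. Define

$$u(z)=\Psi(\omega x)\,\Phi_\omega(y)\,e^{-|z-a|^2/2}.$$

All limits below are taken as $L\to\infty$ and are uniform over $\mathcal P_0$.

Let $\tilde F$ equal $F_1$ for $x>0$ and $F_0$ for $x\le0$. For large $\omega$, we have $F=\tilde F$ a.e. on

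$$\{\omega^{-7/6}\le|x|\le\omega^{-2/3},\ |y|\le\omega^{-2/3}\},$$

because $\rho|z-a|^2\le2\rho\omega^{-4/3}<|x|$ there. Also $|\partial_xu|\le(\omega|\Psi'(\omega x)|+|\Psi(\omega x)|)\Phi_\omega(y)$, and the integral of this bound outside the displayed set tends to zero. Integration by parts in $x$ gives

$$-\int F\,\partial_xu\ge\int u|_{x=0}\,dy-L\|u\|_1-o(1)\ge1-\frac1{1+\varepsilon}-o(1). \tag{A.5}$$

By Fourier inversion, $u$ is a superposition of the functions $e^{i\xi\cdot z}e^{-|z-a|^2/2}$. The mixing measure has total variation $O(\omega^r)$ and is supported on $|\xi|^2\le\omega^2+O(\omega^{3/2})$.

Expand one such function in products of Hermite functions. By their generating function, the component of total degree $l$ has squared $L^2$ norm $\pi^{j/2}e^{-\lambda}\lambda^l/l!$, where $\lambda=(|a|^2+|\xi|^2)/2$. For large $L$ we have $\lambda\le m/(1+\varepsilon/2)$. The Poisson tail bound then shows that this squared norm is at most $Ae^{-cl}$ for all $l>m$.

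A function $\psi$ of total degree $l$ satisfies, by (A.3),

$$\|\partial_x\psi\|_1\le A\|(1+|z|)^r\partial_x\psi\|_2\le Al^{(r+1)/2}\|\psi\|_2.$$

The part of $u$ of degree at most $m$ has the form $q\gamma$ with $\deg q\le m$. Summing over $l>m$ gives $\|\partial_x(u-q\gamma)\|_1\to0$.

Since $\partial_x(q\gamma)/\gamma$ is a polynomial of degree at most $m+1$, it follows from (A.5) that, for large $L$,

$$\int(\partial_\nu F^{\le m+1})\,q\gamma=-\int F\,\partial_x(q\gamma)>0.$$

Hence $k_{r,\rho}\le m+1$, and

$$\limsup_{L\to\infty}k_{r,\rho}/L^2\le(1+\varepsilon)^5\pi^2/(2c_*^2).$$

Letting $\varepsilon\to0$ completes the proof.
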